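# Sharp overshoot estimates for linearly coupled reaction-diffusion neural networks with spatial diffusion coupling and aperiodically intermittent pinning control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial diffusion coupling with the dissipative sign accelerates the decay of the $L^2$ synchronization error. This paper asks what it does to the largest pointwise error. We consider $N$ coupled neural networks on an $m$-dimensional box, with Dirichlet conditions, Lipschitz activations, bounded delays and nonnegative diagonal inner coupling. The spatial coupling can amplify the maximum norm of the error in an arbitrarily short time. We determine the worst amplification over all edge weights, gains and initial data, up to constants depending only on $m$. Its order is $(\log N)^{\max\{1,(m+1)/4\}}$ for undirected networks and $N^{\max\{1,m/2\}}$ for directed networks. If the state coupling is strong and the rest spans are short, the same bounds hold for all time and pointwise synchronization is exponential. Explicit examples attain every exponent.

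## 1. Introduction

Neural networks whose states depend on both time and space are modelled by reaction-diffusion equations. The synchronization of arrays of such networks has been studied under pinning, impulsive, sampled-data and adaptive control; see the survey [4].

Besides their states, the nodes may exchange the Laplacians of their states. This *spatial diffusion coupling* was introduced in [2, 3]. Liu, Chen and Zhou [1] reversed its sign and allowed asymmetric coupling matrices. They showed that the coupling then improves the $L^2$ synchronization estimate under aperiodically intermittent pinning control.

An $L^2$ estimate does not say whether some neuron crosses a threshold at some point. For that one needs the maximum norm, in which state coupling and spatial coupling behave differently. State coupling is contractive. Spatial coupling is a cross-diffusion term, and a non-diagonal diffusion matrix does not leave cubes invariant [5, 6]. Kresin and Maz'ya [7] express the best maximum-norm constant of a fixed system as an integral of its fundamental matrix, but such formulas do not show how it grows with the size of the system. We therefore ask: *how much can spatial diffusion coupling amplify the pointwise synchronization error of a network with $N$ nodes?*

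To our knowledge, this question has not been considered. The worst-case orders, over all weights, gains and initial data, are as follows.

| Space dimension | $m=1,2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|
| Undirected networks | $\log N$ | $\log N$ | $(\log N)^{(m+1)/4}$ |
| Directed networks | $N$ | $N^{3/2}$ | $N^{m/2}$ |

The proofs concern the transition probabilities $p_{jk}(s)$ of the Markov chain defined by the coupling matrix. The closest earlier estimate is due to Norris, Peres and Zhai [8, Proposition 1.5], who proved $\sum_k\sup_s p_{jk}(s)=O(\log N)$ for random walks on graphs. We need to replace the supremum by a stronger Fourier norm. For symmetric continuous-time chains, we show that the logarithmic bound survives exactly when $m\le3$. Chiclana [9] found the related scale $\sqrt{\log N}$ in the concentration of hitting times. For directed graphs, the eigenvalue sector of Dmitriev and Dynkin [10] controls single eigenvectors, but not the non-normal interaction between them.

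Section 2 collects definitions and lemmas. Section 3 gives the network model and the results. Section 4 constructs the extremal examples, and Section 5 concludes. The main proofs are in the appendices.

## 2. Preliminaries

Let $\Omega=\{x\in\mathbb R^m:|x_r|<l_r,\ r=1,\dots,m\}$. A single neural network with state $w(t,x)\in\mathbb R^n$ satisfies

$$
\partial_tw=\mathcal Dw+f\big(w(t,x),w(t-\tau(t),x)\big),\qquad w|_{\partial\Omega}=0. \tag{1}
$$

Here $\mathcal D=\operatorname{diag}(\mathcal D_1,\dots,\mathcal D_n)$, where $\mathcal D_q=\sum_rD_{qr}\partial_{x_r}^2$ and $D_{qr}\ge0$. The delay $\tau(t)\in[0,\tau]$ is continuous. The function $f$ collects the self-inhibition, activation and bias terms.

**Assumption 1.** The function $f$ is Lipschitz with constant $\Lambda$ for the maximum norms on $\mathbb R^{2n}$ and $\mathbb R^n$.

**Assumption 2.** The control spans $[t_i,s_i]$ and rest spans $(s_i,t_{i+1})$ satisfy $t_0=0$, $s_i-t_i\ge\theta>0$ and $t_{i+1}-t_i\le\omega$.

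**Notation.** Throughout, $N\ge2$. The positive constants $C,c$ depend only on $m$. The norm $\|\cdot\|_\infty$ is the maximum over nodes, neurons and points, or the corresponding operator norm. Fourier transforms use the kernel $e^{-\mathrm i\xi\cdot x}$.

Let $\mathcal L_N$ be the set of $N\times N$ matrices with nonpositive off-diagonal entries and nonnegative row sums. A *Laplacian* is a member with zero row sums. For a Laplacian $L$, we write $X_s$ for the Markov chain with transition probabilities $p_{jk}(s)=(e^{-sL})_{jk}$, and $T_k$ for its hitting time of $k$.

**Definition 1.** For a bounded continuous function $\varphi$ on $[0,\infty)$, let $[\varphi]_m$ be the total variation of the measure on $\mathbb R^m$ with Fourier transform $\varphi(|\xi|^2)$. It is infinite if no such finite measure exists. For $L\in\mathcal L_N$, put

$$
M_m(L)=\max_j\sum_{k=1}^N\big[s\mapsto(e^{-sL})_{jk}\big]_m .
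$$

This number is finite, because each entry of $e^{-sL}$ is a constant plus an exponentially decaying exponential polynomial.

**Lemma 1.**

(i) The norm $[\cdot]_m$ dominates the supremum norm. It is dilation invariant, submultiplicative and nondecreasing in $m$. It satisfies Minkowski's integral inequality and is lower semicontinuous under bounded pointwise convergence.

(ii) If $\operatorname{Re}\lambda>0$, then $[e^{-\lambda s}]_m=(|\lambda|/\operatorname{Re}\lambda)^{m/2}$.

(iii) The $m$-th forward difference of $\rho\mapsto\varphi(\rho^2)$ with step $h>0$, taken at $\rho>0$, has modulus at most $C(h/\rho)^{(m-1)/2}[\varphi]_m$.

*Proof.* The first properties in (i) follow by dilating, convolving and projecting measures. The last two follow from the formula $[\varphi]_m=\sup|\int\varphi(|\xi|^2)\psi(\xi)\,d\xi|$, where $\psi$ ranges over Schwartz functions with $\|\hat\psi\|_\infty\le1$.

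For (ii), integrate the modulus of $(4\pi\lambda)^{-m/2}e^{-|x|^2/(4\lambda)}$.

Part (iii) is a form of Schoenberg's smoothness theorem [11]. Write $\varphi(\rho^2)=\int J(\rho|x|)\,\mu(dx)$, where $J(r)$ is the mean of $e^{-\mathrm irx_1}$ over the unit sphere. The derivatives of $J$ of orders $0,\dots,m$ are $O(r^{-(m-1)/2})$. Hence the difference of the integrand is at most

$$C\min\{1,h|x|\}^m(\rho|x|)^{-(m-1)/2}\le C(h/\rho)^{(m-1)/2}.\qquad\square$$

Put $I_1=\{|y|<2\}$, and $I_R=\{R\le|y|<2R\}$ for $R=2,4,\dots$. We use the norm of the Besov space $B^{m/2}_{2,1}(\mathbb R)$:

$$
\|h\|_{\mathcal B}=\sum_{R=1,2,4,\dots}R^{m/2}\|\hat h\|_{L^2(I_R)}
\le C\int_0^\infty(1+R)^{m/2}\|\hat h\|_{L^2(R<|y|<2R)}\frac{dR}R. \tag{2}
$$

Multiplication by a fixed smooth compactly supported function is bounded in this norm. The next lemma adapts Bernstein's theorem on absolutely convergent Fourier integrals.

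**Lemma 2.** Let $m\ge2$.

(i) $[e^{-s}h]_m\le C\|h\|_{\mathcal B}$.

(ii) If $g$ is supported in $[3,6]$ and $\lambda\ge0$, then

$$\Big[\int_0^se^{-\lambda(s-t)}g(t)\,dt\Big]_m\le \frac{C\|g\|_{\mathcal B}}{1+\lambda}.$$

*Proof.* (i) It suffices to treat $\hat h$ supported in $I_R$. Put $\Phi(\xi)=e^{-|\xi|^2}h(|\xi|^2)$. The substitution $s=|\xi|^2$ produces the weight $s^{m/2-1}$, which is bounded near zero. Thus $\|\partial^a\Phi\|_2\le CR^{|a|}\|h\|_2$ for $|a|\le m$. By Cauchy–Schwarz with the weight $(1+|x|/R)^m$ and Plancherel's theorem, the inverse transform of $\Phi$ has $L^1$ norm at most $CR^{m/2}\|h\|_2$.

(ii) For $\lambda\ge2$, the function is $e^{-s}h$ with $\hat h=\widehat{e^sg}/(\lambda-1+\mathrm iy)$. For $\lambda<2$, it is $e^{-\lambda s}\int e^{\lambda t}g(t)\,dt-e^{-3s}h$ with $\hat h=\widehat{e^{3s}g}/(3-\lambda-\mathrm iy)$. Apply (i) and Lemma 1. $\square$

**Lemma 3** (Liskevich and Perelmuter [12]). A symmetric sub-Markov semigroup $e^{-t\mathcal A}$ extends to an analytic contraction semigroup on $L^p$, $1<p<\infty$, in the sector $|\arg t|<\arccos|1-2/p|$.

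**Lemma 4.** For every $L\in\mathcal L_N$ there is a Laplacian $L'$ on $2N$ nodes, symmetric if $L$ is, such that $M_m(L)\le M_m(L')$.

*Proof.* Let $H$ be the diagonal matrix containing half of each row sum of $L$, and put

$$L'=\begin{pmatrix}L-H&-H\\-H&L-H\end{pmatrix}.$$

This matrix acts as $L$ on vectors of the form $(v,-v)$. Therefore $(e^{-sL})_{jk}=(e^{-sL'})_{jk}-(e^{-sL'})_{j,k+N}$. $\square$

## 3. Main results

### 3.1. Network model and overshoot factor

Let $L$ be an irreducible Laplacian; it is $-\Xi$ in the notation of [1]. The network is *undirected* if $L$ is symmetric. For $a=1,2$, let $\Gamma^a=\operatorname{diag}(\gamma^a_1,\dots,\gamma^a_n)\ge0$. The model of [1] is

$$
\partial_tw^j=\mathcal Dw^j+f\big(w^j(t),w^j(t-\tau(t))\big)-\sum_kL_{jk}(\Gamma^1-\Gamma^2\Delta)w^k+u^j. \tag{3}
$$

The target $w^0$ solves (1). On control spans, $u^1=\sigma(\Gamma^1-\Gamma^2\Delta)(w^0-w^1)$ with $\sigma>0$. All other inputs vanish. Initial data are continuous and vanish on $\partial\Omega$, and solutions are understood in the mild sense.

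Put $\tilde L=L+\operatorname{diag}(\sigma,0,\dots,0)$ and $e_q=(w^j_q-w^0_q)_{j=1}^N$. Then

$$
\partial_te_q=\mathcal D_qe_q-\gamma^1_qL(t)e_q+\gamma^2_qL(t)\Delta e_q+\tilde f_q,\qquad
\|\tilde f(t)\|_\infty\le\Lambda\sup_{[t-\tau,t]}\|e\|_\infty, \tag{4}
$$

where $L(t)=\tilde L$ on control spans and $L(t)=L$ on rest spans.

**Definition 2.** Write $E_0=\sup_{[-\tau,0]}\|e\|_\infty$. The *overshoot factor* of (3) is

$$
\mathcal P=\lim_{t\downarrow0}\ \sup\frac{\|e(t)\|_\infty}{E_0},
$$

where the supremum is over initial data with $E_0>0$.

In particular, any estimate $\|e(t)\|_\infty\le Ke^{-\delta t}E_0$ that holds for all data has $K\ge\mathcal P$.

**Theorem 1.** Under Assumptions 1 and 2, the limit $\mathcal P$ exists. It does not depend on $f$, the delay, $\Gamma^1$, the side lengths of $\Omega$ or the control schedule. Moreover:

(i) If $\Gamma^2=0$, then $\mathcal P=1$.

(ii) If $\Gamma^2\ne0$, then $1<\mathcal P\le M_m(\tilde L)$. The upper bound is attained when all $D_{qr}$ vanish.

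(iii) For fixed $D_{qr}$, we have $\mathcal P\to M_m(\tilde L)$ as $\max_q\gamma^2_q\to\infty$.

The proof is in Appendix A.

### 3.2. Overshoot of undirected networks

**Theorem 2.** For every $m\ge1$ and every symmetric $L\in\mathcal L_N$,

$$
M_m(L)\le C(\log N)^{\max\{1,(m+1)/4\}}.
$$

Under Assumptions 1 and 2, every undirected network (3) therefore has $\mathcal P$ at most this bound. For each $N$, there are an undirected network and gains with $\mathcal P\ge c(\log N)^{\max\{1,(m+1)/4\}}$.

The upper bound is proved in Appendix B, and the lower bound in Section 4.

### 3.3. Overshoot of directed networks

**Theorem 3.** For every $m\ge1$ and every $L\in\mathcal L_N$,

$$
M_m(L)\le CN^{\max\{1,m/2\}}.
$$

Under Assumptions 1 and 2, every network (3) therefore has $\mathcal P$ at most this bound. For each $N$, there are a network and gains with $\mathcal P\ge cN^{\max\{1,m/2\}}$.

The upper bound is proved in Appendix C, and the lower bound in Section 4.

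**Remark 1.** The upper bounds do not involve the spectral gap, the ratios of the weights, or the left eigenvector used in the Lyapunov function of [1]. The matrix in Theorem 3 need not be diagonalizable.

### 3.4. Pointwise synchronization

Choose $t_*>0$ with $\|e^{-t_*\tilde L}\|_\infty\le1/2$. This is possible because $L$ is irreducible and $\sigma>0$. Put $\kappa=(\log2)\min_q\gamma_q^1/t_*$ and $M=\max\{M_m(L),M_m(\tilde L)\}$.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold, that $\kappa>0$, and that

$$
\varrho:=4M^3\big(e^{-\kappa\theta}+\Lambda/\kappa\big)+M^2\Lambda(\omega-\theta)<1.
$$

Then $\|e(t)\|_\infty\le2M\varrho^{\lfloor t/(2\omega+\tau)\rfloor}E_0$ for all $t\ge0$.

*Proof.* By (5) in Appendix A, the linear propagator over a time $t$ has norm at most $M\min\{1,2e^{-\kappa t}\}$ within a control span. Within a rest span its norm is at most $M$.

Let $t\in[s_i,s_{i+1}]$. Put $E=\sup_{[t_i-\tau,t]}\|e\|_\infty$ and $\varepsilon=e^{-\kappa\theta}+\Lambda/\kappa$. Duhamel's formula gives $\|e(s_i)\|_\infty\le2M\varepsilon E$. Up to time $t$, it then gives the bound $(2M^2\varepsilon+M\Lambda(\omega-\theta))E$ on the rest span, and $\varrho E$ on the next control span. In both cases $\|e(t)\|_\infty\le\varrho E$, and $t_i-\tau\ge t-2\omega-\tau$.

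On $[0,s_0]$, Duhamel's formula and $2M\Lambda/\kappa\le1/2$ give $\|e\|_\infty\le2ME_0$. Iteration completes the proof. $\square$

**Remark 2.** The hypothesis can be met by increasing $\Gamma^1$ and taking $\omega-\theta$ small. Neither change affects $\mathcal P$. Thus, among the networks covered by Corollary 1, Theorems 2 and 3 also give the sharp order of the worst peak over all time.

## 4. Examples

It suffices to construct Laplacians with large $M_m$. Indeed, we may add isolated nodes, then edges of small weight, and then a small pinning gain. By lower semicontinuity, this loses arbitrarily little. Theorem 1(iii) then transfers the bound to $\mathcal P$. Bounded values of $N$ are covered by $\mathcal P\ge1$.

### 4.1. Networks with separated scales

Let $Q_0=I,Q_1,\dots,Q_d$ be stochastic matrices with $Q_iQ_l=Q_{\max\{i,l\}}$. For $0<\varepsilon<1$, put $\lambda_i=\varepsilon^i$ for $i\le d$, and $\lambda_{d+1}=0$. Then $L=\sum_{i=1}^d(\lambda_i-\lambda_{i+1})(I-Q_i)$ is a Laplacian, and

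$$
e^{-sL}=Q_d+\sum_{i=1}^de^{-\lambda_is}(Q_{i-1}-Q_i).
$$

The corresponding measures are a point mass and Gaussians of widths $\sqrt{\lambda_i}$. As $\varepsilon\to0$, they concentrate on disjoint sets. Therefore

$$
\liminf_{\varepsilon\to0}M_m(L)\ge1+\sum_{i,k}|(Q_{i-1}-Q_i)_{1k}|.
$$

For $N=2^d$, let $Q_i$ average over dyadic blocks of size $2^i$. Then $L$ is symmetric, and the bound is $1+\log_2N$.

For $d=N-1$, let $Q_i$ send node $k$ to node $\max\{k,i+1\}$. Then the bound is $2N-1$.

### 4.2. The directed ring

The directed ring with unit weights has the eigenvalue $\lambda=1-e^{2\pi\mathrm i/N}$, with an eigenvector whose entries have modulus one. Lemma 1(ii) gives

$$
M_m(L)\ge[e^{-\lambda s}]_m=(\sin(\pi/N))^{-m/2}.
$$

Together with Section 4.1, this proves the lower bound in Theorem 3. For example, take $m=3$ and $N=100$, with small $\sigma$ and strong spatial coupling. The error can then be amplified more than $179$ times.

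### 4.3. The binary tree

Consider the binary tree of depth $d$ with unit weights, and start the chain at the root.

On the infinite tree, let $Z_s$ be the depth at time $s$. Then $Z_s-s$ is the sum of a martingale of variance at most $3s$ and the time spent at the root. The total time at the root is exponential with mean one. Doob's inequality gives $\mathbb E\sup_{s\le d/2}|Z_s-s|^2\le Cd$.

Fix a sufficiently large $h=h(m)$, and let $d\ge h^2$. With probability at least $1-2^{-m-1}$,

$$|Z_s-s|<h\sqrt d/2\qquad\text{for all }s\le d/2.$$

On this event the chain does not reach depth $d$. Hence the same estimate holds on the finite tree.

The times $(ih)^2$ in $[d/4,d/2]$, with $i$ a positive integer, are separated by at least $h\sqrt d$. So the sets $B_i$ of nodes with $|\text{depth}-(ih)^2|<h\sqrt d/2$ are disjoint. The function $\varphi_i(s)=\mathbb P(X_s\in B_i)$ is at least $1-2^{-m-1}$ at $(ih)^2$, and at most $2^{-m-1}$ at the other such times.

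For large $d$ there are thus at least $c\sqrt d$ indices $i$ for which the $m$-th difference of $\varphi_i(\rho^2)$ at $\rho=ih$ has modulus at least $1/2$. By Lemma 1(iii), each of them satisfies $[\varphi_i]_m\ge cd^{(m-1)/4}$. Hence

$$M_m(L)\ge\sum_i[\varphi_i]_m\ge cd^{(m+1)/4}.$$

Since $N=2^{d+1}-1$, this and Section 4.1 prove the lower bound in Theorem 2.

## 5. Conclusion

The spatial coupling that improves $L^2$ synchronization causes a pointwise overshoot, which neither the state coupling nor the control schedule can remove. Its worst-case order is polylogarithmic in $N$ for undirected networks and polynomial for directed ones, with critical dimensions three and two respectively. These are worst-case results: the extremal data vary on short spatial scales, and the constants have not been optimized.

## Appendix A: Proof of Theorem 1

Let $K_q$ be the matrix-valued measure with Fourier transform

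$$\exp\Big(-\sum_rD_{qr}\xi_r^2\Big)\exp\big(-\gamma^2_q|\xi|^2\tilde L\big),$$

and put $\|K_q\|=\max_j\sum_k|(K_q)_{jk}|(\mathbb R^m)$. The first factor is the transform of a probability measure, so $\|K_q\|\le M_m(\tilde L)$.

Extend the data $\phi$ to $\mathbb R^m$ by odd reflection in the faces of $\Omega$. The measure $K_q$ is even in each coordinate. Hence the linear part of (4) on a control span has the propagator

$$
S_q(t)\phi(x)=e^{-t\gamma^1_q\tilde L}\int K_q(dx')\,\phi(x-\sqrt t\,x'),\qquad
\|S_q(t)\|_\infty\le\|e^{-t\gamma^1_q\tilde L}\|_\infty\|K_q\|. \tag{5}
$$

The same formula holds on rest spans with $L$ in place of $\tilde L$.

Choose a continuous compactly supported $\psi$ with $\|\psi\|_\infty=1$ such that $\|\int K_q\psi\|_\infty$ is close to $\|K_q\|$. For small $t$, apply (5) to $\phi(x)=\psi(-x/\sqrt t)$ and evaluate at $x=0$. The reflected copies contribute $o(1)$, because $K_q$ is a finite measure. Therefore $\|S_q(t)\|_\infty\to\|K_q\|$ as $t\downarrow0$.

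Duhamel's formula and Gronwall's inequality give $\|e_q(t)-S_q(t)e_q(0)\|_\infty=O(t)E_0$, uniformly in the data. Initial errors that are constant in time have $E_0=\|e(0)\|_\infty$. It follows that

$$\mathcal P=\max_q\|K_q\|.$$

This proves existence, independence and (i).

The diagonal entries of $K_q$ have total mass one. If $\gamma_q^2>0$, some off-diagonal entry is nonzero, so $\|K_q\|>1$. If in addition the $D_{qr}$ vanish, then $\|K_q\|=M_m(\tilde L)$ by dilation. This proves (ii).

For (iii), replace $\xi$ by $\xi/(\gamma_q^2)^{1/2}$ and use the lower semicontinuity of total variation. $\square$

## Appendix B: Proof of the upper bound in Theorem 2

By Lemmas 1 and 4, we may assume that $m\ge3$ and that $L$ is a symmetric Laplacian. Put $\alpha=(m+1)/4\ge1$. Fix a node $j$ and restrict to its connected component, which we may assume is not a single node.

Two ideas below are borrowed. Choosing a Lebesgue exponent of logarithmic size is as in [8]. Summing over time scales by entropy dissipation was suggested by [13]; see also [9].

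**Step 1: reduction to hitting times.** Delete row and column $j$ of $L$ to obtain $L_0$, and put $P_t=e^{-tL_0}$. For the chain started at $k\ne j$, the density of $T_j$ is the $k$-th entry of $\eta(t)=P_tL_0\mathbf 1$. For $z>0$, define

$$
F_k=\mathbb E_ke^{-zT_j},\qquad G=z(z+L_0)^{-1},\qquad U=1+\sum_{k\ne j}F_k.
$$

The matrix $G$ is symmetric and has nonnegative entries. With primes denoting derivatives in $z$,

$$
G\mathbf 1=\mathbf 1-F,\qquad GF=-zF',\qquad W:=\sum_kF_k(1-F_k)=-zU'. \tag{6}
$$

By symmetry, $p_{jk}=p_{jj}*\eta_k$ for $k\ne j$. Also $p_{jj}(s)=\int e^{-\lambda s}\,\varsigma(d\lambda)$ for a probability measure $\varsigma$ on $[0,\infty)$, so $[p_{jj}]_m=1$. Taking Laplace transforms in $\sum_kp_{jk}=1$ gives

$$\int\frac z{z+\lambda}\,\varsigma(d\lambda)=\frac1U.$$

Fix a smooth $\beta\ge0$ supported in $[1,2]$, normalized so that $\chi=\beta*\beta*\beta$ satisfies $\int\chi(s)\,ds/s=1$. Put $g^z(s)=z^{-1}\chi(s)\eta(s/z)$. Then $\eta(s)=\int_0^\infty zg^z(zs)\,dz/z$. Lemma 2(ii) and dilation invariance yield

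$$
\sum_k[p_{jk}]_m\le1+C\int_0^\infty\frac1U\sum_{k\ne j}\|g^z_k\|_{\mathcal B}\,\frac{dz}z. \tag{7}
$$

In Steps 2 and 3 we fix $z$. Replacing $L$ by $L/z$, we take $z=1$ and write $g=g^z$.

**Step 2: one source and one target set.** Put $B_y=\int\beta(t)e^{-\mathrm iyt}P_t\,dt$. Entrywise, both $|B_y|$ and $|B_y^2|$ are at most $CG$.

Let $v_y$ be vectors with $|v_y|\le\mu$ entrywise, and let $S$ be a set of nodes. Define

$$
\phi=G\mathbf 1_S,\qquad \Pi=\langle\mu,\phi\rangle,\qquad r=2+\log\frac{\|\mu\|_2\|\phi\|_2}\Pi\ge2.
$$

We claim that the function $h$ with $\hat h(y)=B_y^2v_y$ satisfies

$$
\sum_{k\in S}\|h_k\|_{\mathcal B}\le C\,\Pi\,r^\alpha. \tag{8}
$$

We have $|\hat h_k|\le C(G\mu)_k$ and $\sum_{k\in S}(G\mu)_k=\Pi$. In particular, $h$ vanishes on $S$ when $\Pi=0$, so assume $\Pi>0$.

The set $\{\phi>0\}$ is a union of components of the graph with $j$ removed, and we restrict to it. Since $(1+L_0)\phi\ge0$, the Doob transform $\mathcal A=\phi^{-1}(1+L_0)\phi$ defines a symmetric sub-Markov semigroup $e^{-t\mathcal A}$ for the measure $\phi^2$.

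Let $1/p=1-1/r$. The sine of the angle in Lemma 3 is at least $\sqrt{2/r}$. Cauchy's estimate therefore bounds $\partial_t^ae^{-t\mathcal A}$ on $\ell^p(\phi^2)$ by $a!\,r^{a/2}$ for $t\ge1$. Now

$$\phi^{-1}B_y\phi=\int\beta(t)e^{t-\mathrm iyt}e^{-t\mathcal A}\,dt.$$

Integration by parts shows that this operator has norm at most $C\epsilon(y)$ on $\ell^p(\phi^2)$, where $\epsilon(y)=\min\{1,\sqrt r/|y|\}^{m+3}$.

Two applications of Hölder's inequality give

$$
\begin{aligned}
\sum_{k\in S}|\hat h_k(y)|&\le C\langle\phi,|B_yv_y|\rangle
\le C\epsilon(y)\|\phi\|_2^{2/r}\|\mu/\phi\|_{\ell^p(\phi^2)}\\
&\le C\epsilon(y)\big(\|\phi\|_2\|\mu\|_2\big)^{2/r}\Pi^{1-2/r}\le C\epsilon(y)\Pi.
\end{aligned}
$$

Combining this with the entrywise bound and Cauchy–Schwarz, we obtain

$$
\sum_{k\in S}\|\hat h_k\|_{L^2(I_R)}\le C\Pi^{1/2}\Big(\int_{I_R}\sum_{k\in S}|\hat h_k|\,dy\Big)^{1/2}\le C\Pi\,(R\,\epsilon(R))^{1/2}.
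$$

Multiplying by $R^{m/2}$ and summing over dyadic $R$ proves (8).

**Step 3: decomposition into levels.** We have $\hat g(y)=B_y^2v_y$ with $v_y=\int\beta(t)e^{-\mathrm iyt}\eta(t)\,dt$. Moreover,

$$
|(v_y)_k|\le C\,\mathbb P_k(1\le T_j\le2)\le C\min\{F_k,1-F_k\}\le CF_k(1-F_k).
$$

Put $\ell_k=\log(1/F_k)$. For integers $i\ge0$, define

$$A_i=\{k:i\le\ell_k<i+1\},\qquad \mu_i=F(1-F)\mathbf 1_{A_i},\qquad W_i=\|\mu_i\|_1.$$

By (6),

$$
\|\mu_i\|_2^2\le e^{-i}W_i,\qquad
\|G\mathbf 1_{A_l}\|_2^2\le\langle\mathbf 1,G\mathbf 1_{A_l}\rangle=\sum_{k\in A_l}(1-F_k)\le e^{l+1}W_l.
$$

Apply (8) to a constant multiple of $\mathbf 1_{A_i}v_y$, with $\mu=\mu_i$ and $S=A_l$. Denote the parameters by $\Pi_{il}$ and $r_{il}$, and put $Z_{il}=e^{-|l-i|/2}\sqrt{W_iW_l}$. Then

$$
r_{il}\le3+(l-i)_++\log_+(Z_{il}/\Pi_{il}).
$$

We have $\sum\Pi_{il}\le W$ and $\sum Z_{il}\le CW$. Also $x\log_+^\alpha(Z/x)\le CZ$ for $x>0$. Summation over $i$ and $l$ gives

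$$
\sum_k\|g_k\|_{\mathcal B}\le C(W+J_\alpha),\qquad
J_\alpha:=\sum_{k,k'}F_kG_{kk'}(\ell_{k'}-\ell_k)_+^\alpha. \tag{9}
$$

**Step 4: integration over $z$.** As $z$ increases, $U$ decreases from at most $N$ to $1$. By (6),

$$
\int_0^\infty\frac WU\frac{dz}z\le\log N. \tag{10}
$$

Since $F_k(\ell_k-\ell_{k'})_+\le F_{k'}$, the identities (6) also give

$$
J_1\le W+\sum_{k,k'}F_kG_{kk'}(\ell_{k'}-\ell_k)=W+\sum_k\big(-zF_k'-F_k(1-F_k)\big)\ell_k.
$$

Set $F_j=1$ and $\ell_j=0$. The probability vector $F/U$ has entropy $H=\log U+U^{-1}\sum_kF_k\ell_k$, which lies in $[0,\log N]$. Differentiating,

$$
-zH'=\frac1U\sum_k(-zF_k')\ell_k-\frac WU\sum_k\frac{F_k}U\ell_k.
$$

The number $W/U$ is the mean of $1-F$ under $F/U$. Consequently,

$$
\frac{J_1}U\le\frac WU-zH'-\operatorname{Cov}_{F/U}(1-F,\ell)\le\frac WU-zH'.
$$

The covariance is nonnegative because $1-F$ and $\ell$ are both decreasing functions of $F$. Thus $\int_0^\infty(J_1/U)\,dz/z\le2\log N$.

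Finally, split the sum in (9) according to whether $\ell_{k'}\le\log N$:

$$
J_\alpha\le(\log N)^{\alpha-1}J_1+\sum_{k:\,F_k<1/N}(-zF_k')\,\ell_k^\alpha.
$$

The integral of the last sum against $dz/z$ is at most $N\int_0^{1/N}\log^\alpha(1/x)\,dx\le C(\log N)^\alpha$. Since $U\ge1$, estimates (7), (9) and (10) give $\sum_k[p_{jk}]_m\le C(\log N)^\alpha$. $\square$

## Appendix C: Proof of the upper bound in Theorem 3

By Lemmas 1 and 4, we may assume that $m\ge2$ and that $L$ is a Laplacian. Define the occupation time $O_k(t)=\int_0^tp_{kk}(s)\,ds$ and its average $\bar O_k(t)=O_k(t)/t\le1$.

By the strong Markov property, $\int_Ip_{lk}\le O_k(t)$ for every node $l$ and every interval $I$ of length $t$. In particular,

$$
\bar O_k(4t)\le\bar O_k(t),\qquad \bar O_k(t')\le2\bar O_k(t)\quad\text{for }t'\ge t. \tag{11}
$$

For a row vector $v$ with entries in $L^2(\nu,2\nu)$, write $\|v\|=\sum_k\|v_k\|_{L^2}$. The next lemma says that an oscillation has little mass on nodes to which the chain is likely to return within a fraction of its period.

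**Lemma 5.** Suppose that $v(y)(\mathrm iy+L)=g(y)$ on $(\nu,2\nu)$. There is an absolute constant $C_0\ge1$ such that, for every $t>0$,

$$
\sum_{k:\ O_k(1/\nu)>2O_k(t)}\|v_k\|\le\frac{C_0\|g\|}{\nu^2t}. \tag{12}
$$

Moreover, $\|v\|\le CN\|g\|/\nu$.

*Proof.* Let $0<u\le1/\nu$, and let $S$ be an independent exponential time with mean $u$. The equation can be written as

$$
v=(v+ug)\mathcal R,\qquad \mathcal R_{kl}(y)=\mathbb E_k[e^{-\mathrm iyS};X_S=l]. \tag{13}
$$

Write $v_k=\|v_k\|\vartheta_k$ with unit vectors $\vartheta_k\in L^2(\nu,2\nu)$. Put

$$Y_k=\mathbb E_k[e^{\mathrm iyS}\vartheta_{X_S}],\qquad \delta_k=1-\operatorname{Re}\langle\vartheta_k,Y_k\rangle\ge0.$$

Pairing the $l$-th entry of (13) with $\vartheta_l$ and summing gives $\sum_k\|v_k\|\delta_k\le u\|g\|$.

Let $T$ be the first time at or after $u$ at which $X=k$, and let $\mathcal E=\{T\le2u,\ S>T\}$. The number $\delta_k$ is the expectation of a nonnegative variable. Restricting it to $\mathcal E$, and using the strong Markov property and the memorylessness of $S$, we get

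$$\delta_k\ge\mathbb E_k\big[1-\operatorname{Re}\langle\vartheta_k,e^{\mathrm iyT}Y_k\rangle;\ \mathcal E\big].$$

Add the inequality $\delta_k\ge\mathbb P_k(\mathcal E)\delta_k$. On $\mathcal E$ we have $\nu u\le yT\le4$, so

$$
2\delta_k\ge\mathbb E_k\Big[2-\sup_{\nu<y<2\nu}|1+e^{\mathrm iyT}|;\ \mathcal E\Big]\ge c\nu^2u^2\,\mathbb P_k(T\le2u).
$$

Hence

$$\sum_k\|v_k\|\,\mathbb P_k\big(X\text{ visits }k\text{ in }[u,2u]\big)\le \frac{C\|g\|}{\nu^2u}.$$

Sum over the values $u=t,2t,4t,\dots$ not exceeding $1/\nu$. If $b_k$ is the $\mathbb P_k$-probability of a visit to $k$ in $[t,1/\nu]$, then $O_k(1/\nu)\le O_k(t)+b_kO_k(1/\nu)$. So every node in (12) has $b_k>1/2$, and (12) follows.

For the last assertion, take $t=1/(8N\nu)$ and $u=1/\nu$. Every node $k$ not counted in (12) satisfies

$$|\mathcal R_{lk}|\le2\nu O_k(1/\nu)\le4\nu t=\frac1{2N}\qquad\text{for all }l.$$

Thus (12) and (13) give $\|v\|\le\frac12(\|v\|+\|g\|/\nu)+8C_0N\|g\|/\nu$. $\square$

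**Step 1: reduction to one integral.** Fix $j$ and write $p(s)=(p_{jk}(s))_k$. For $\zeta=z+\mathrm iy$ with $z>0$, and integers $b\ge0$, define

$$
u_b(\zeta)=\int_0^\infty s^be^{-\zeta s}p'(s)\,ds,\qquad
a_{b,k}(z,\nu)=z^{b-1/2}\|u_{b,k}(z+\mathrm i\,\cdot)\|_{L^2(\nu,2\nu)}.
$$

Put $a_b=\sum_ka_{b,k}$ and $R=\nu/z$. All double integrals below are taken against $dz\,d\nu/(z\nu)$, and we write $\mathcal I_b=\iint a_b$.

For $b\ge1$, the function $p_k(s)-p_k(\infty)$ is a constant multiple of $\int_0^\infty\varphi_z(s)\,dz/z$, where

$$\varphi_z(s)=\int_s^\infty(zt)^be^{-2zt}p_k'(t)\,dt.$$

We have $\varphi_z(s/z)=e^{-s}h(s)$ with $\hat h(y)=z^bu_{b,k}(z+\mathrm izy)/(1-\mathrm iy)$. Taking $b=m+2$ and using Lemma 2(i) and (2), we obtain

$$
\sum_k[p_k]_m\le1+C\iint(1+R)^{m/2-1}a_{m+2}. \tag{14}
$$

Integration by parts gives $u_b(\zeta+L)=bu_{b-1}$ for $b\ge1$. The entries of $(\zeta+L)^{-1}$ are dominated by those of $(z+L)^{-1}$, whose row sums are $1/z$. Hence $z\|u_b\|\le b\|u_{b-1}\|$.

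Lemma 5 therefore applies to $v=u_b$, with $g=bu_{b-1}-zu_b$ and $\|g\|\le2b\|u_{b-1}\|$. For $1\le b\le m+2$, these estimates give

$$a_b\le C\min\{1,N/R\}\,a_{b-1}.$$

By (14), $\sum_k[p_k]_m\le1+CN^{m/2-1}\mathcal I_2$. It remains to prove that $\mathcal I_2\le CN$.

Since $p'$ is a decaying exponential polynomial, $|u_2(\zeta)|=O((1+|\zeta|)^{-3})$ for fixed $L$. Thus $\mathcal I_2$ is finite. Also $u_1(z+\mathrm iy)=\int_z^\infty u_2(z'+\mathrm iy)\,dz'$, so

$$
a_1(z,\nu)\le\int_z^\infty(z/z')^{1/2}a_2(z',\nu)\,\frac{dz'}{z'},\qquad\text{and hence}\qquad \mathcal I_1\le2\mathcal I_2. \tag{15}
$$

Fix $K=16C_0$.

**Step 2: the range $R\le4K$.** Put $F_k(\zeta)=\mathbb E_j[e^{-\zeta T_k};T_k<\infty]$ and $\rho_k(\zeta)=\zeta\int_0^\infty e^{-\zeta s}p_{kk}(s)\,ds$. The strong Markov property gives $u_{1,k}=-(F_k\rho_k)'$. Decomposition into excursions from $k$ gives

$$
\frac1{\rho_k(\zeta)}=1+\int_0^\infty e^{-\zeta s}\sum_{l\ne k}|L_{kl}|\,\mathbb P_l(T_k>s)\,ds.
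$$

Thus $|(1/\rho_k)'(\zeta)|\le|(1/\rho_k)'(z)|$. We also have $|\rho_k(\zeta)|\le(|\zeta|/z)\rho_k(z)$ and $|F_k'(\zeta)|\le-F_k'(z)$. Therefore

$$
|u_{1,k}(\zeta)|\le(|\zeta|/z)^2\big(\rho_k'(z)-F_k'(z)\big).
$$

On the positive axis, $\rho_k$ is nondecreasing and $F_k$ is nonincreasing, and both take values in $[0,1]$. It follows that

$$\int_0^\infty a_1(z,Rz)\,\frac{dz}z\le2NR^{1/2}(1+4R^2).$$

Since $a_2\le2a_1$, this range contributes at most $CN$ to $\mathcal I_2$.

**Step 3: the range $R>4K$.** Put $t=Kz/\nu^2$. Call a node $k$ *returning* at $(z,\nu)$ if $O_k(1/\nu)>2O_k(t)$. By (12), the returning nodes contribute at most $(4C_0/K)a_1=a_1/4$ to $a_2$. By (15), their total contribution to $\mathcal I_2$ is at most $\mathcal I_2/2$.

For the other nodes we use the estimate

$$
a_{2,k}\le CR\,\big(\bar O_k(1/\nu)\,\bar O_k(1/z)\big)^{1/2}. \tag{16}
$$

To prove it, write $u_{2,k}=\zeta z^{-2}\hat\psi_2(y)-2z^{-1}\hat\psi_1(y)$, where $\psi_a(s)=(zs)^ae^{-zs}p_k(s)$ for $s\ge0$. Let $\psi_a^*$ be the convolution of $\psi_a$ with $\nu\mathbf 1_{[0,1/\nu]}$. The transform of this kernel has modulus at least $\sin1$ on $(\nu,2\nu)$. By Plancherel's theorem and the occupation bound,

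$$
\|\hat\psi_a\|_{L^2(\nu,2\nu)}^2\le C\|\psi_a^*\|_\infty\|\psi_a\|_1\le C\nu\,O_k(1/\nu)\,O_k(1/z).
$$

This gives (16).

Now put $x=R/K>4$, so that $1/\nu=xt$ and $1/z=Kx^2t$. In the variables $(t,x)$, the measure becomes $dt\,dx/(tx)$.

Fix $k$ and $t$. The node is non-returning exactly when $O_k(xt)\le2O_k(t)$. This means $x\le x_*$ for some $x_*\in[1,\infty]$, and only the case $x_*>4$ contributes. For $4<x\le x_*$, the definition of $x_*$ and (11) give

$$
\bar O_k(xt)\le\frac{2\bar O_k(t)}x,\qquad
\bar O_k(Kx^2t)\le\frac{4\bar O_k(t)}{\min\{x^2,x_*\}}.
$$

Substituting in (16),

$$
\int_4^{x_*}a_{2,k}\,\frac{dx}x\le C\bar O_k(t)\int_4^{x_*}\Big(x^{-1/2}+(x/x_*)^{1/2}\Big)\frac{dx}x\le C\bar O_k(t).
$$

Furthermore, $x_*>4$ implies $\bar O_k(4t)\le\bar O_k(t)/2$. Hence $\bar O_k(t)\le2(\bar O_k(t)-\bar O_k(4t))$. By (11), this difference is nonnegative for every $t$, and its integral telescopes:

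$$\int_0^\infty\big(\bar O_k(t)-\bar O_k(4t)\big)\frac{dt}t\le\log4.$$

So each node contributes at most $C$ over the region where it is non-returning.

Steps 2 and 3 give $\mathcal I_2\le CN+\mathcal I_2/2$. Since $\mathcal I_2$ is finite, $\mathcal I_2\le CN$. Therefore $M_m(L)\le CN^{m/2}$. $\square$
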